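# Estimating the Optimal Policy's Value Is as Hard as Learning the Policy, but Only in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the value of the optimal policy can be estimated in a two-armed sparse linear contextual bandit with horizon $T$, dimension $d$, sparsity $s$ and margin exponent $\nu$. Up to logarithms, the mean reward of a low-regret algorithm has error $T^{-1/2}+(s/T)^{(1+\nu)/2}$, the second term being its average regret. We prove that no polynomial-time procedure improves this by any power of $T$, unless worst-case lattice problems have efficient quantum algorithms. Unrestricted procedures can do polynomially better. When $d\le cT$ or $d\ge s^2$, the minimax rate is, up to logarithms,
$$T^{-1/2}+\big((s\wedge\sqrt d)/T\big)^{(1+\nu)/2}+(s/T)^{1+\nu/4},$$
and it is attained together with minimax regret. These results give the statistical and computational thresholds for $\sqrt T$-consistent inference. For $\nu=1$ and $s=d$, they are $d\approx T^{3/5}$ and $d\approx T^{1/2}$, respectively.

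*Keywords:* linear contextual bandit, optimal value, margin condition, minimax rate, computational lower bound

## 1 Introduction

A hospital or platform that learns a personalized policy sees the rewards of the actions it takes. It does not see what the best policy would have earned. That number, the optimal value $V^*$, tells it how much is still being lost and whether further learning is worth the cost. With many covariates the learned policy can remain far from optimal, so its rewards can be a poor guide to $V^*$.

### 1.1 The Optimal Value in High-dimensional Bandits

Duan, Ma, Jiang and Xia (2024) study regret and inference jointly in sparse linear contextual bandits. Their Theorem 9 states that, under margin and covariate diversity conditions, the mean reward of a greedy algorithm is asymptotically normal around $V^*$ if
$$s=o\big(T^{\nu/(1+\nu)}/\log d\big).\tag{1}$$
Up to logarithms, (1) says that the regret is $o(\sqrt T)$. Inference thus becomes available only once the policy has essentially been learned. *Must one learn the optimal policy in order to know its value?*

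### 1.2 Main Contributions

The answer depends on computation. We allow the learner $N\ge0$ additional contexts without rewards, and define
$$r_{\rm comp}=\frac1{\sqrt T}+\Big(\frac sT\Big)^{\frac{1+\nu}2},\qquad
r_{\rm stat}=\frac1{\sqrt T}+\Big(\frac{s\wedge\sqrt d}T\Big)^{\frac{1+\nu}2}+\Big(\frac sT\Big)^{\frac{2+\nu}4}\Big(\frac s{T+N}\Big)^{\frac12}.$$

*A computational barrier.* Under a standard lattice assumption, no polynomial-time procedure attains error $T^{-\eta}r_{\rm comp}$ for any $\eta>0$ (Theorem 2). This holds however the procedure explores, and for any polynomial $N$. The mean reward therefore has the best exponent among efficient estimators.

*The minimax rate.* Every procedure has error at least $r_{\rm stat}$, up to a logarithm (Theorem 4). We attain this rate with minimax regret when $s^2\le d$, when $d\le cT$, and when $N\ge dT$ (Theorem 3). The method estimates the learned policy's own regret and adds it to the mean reward. Outside these three regimes the minimax rate remains open.

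*Thresholds for inference.* The open regime does not affect the $\sqrt T$ threshold for $N=0$, whose exponent we determine in every polynomial dimension (Section 5). The exponent in (1) is sharp for polynomial-time procedures, and it is sharp for all procedures when $d\ge T$.

### 1.3 Other Related Works

*Estimating the optimal value.* Kong, Valiant and Brunskill (2020) estimate $V^*$ to accuracy $\varepsilon$ from about $\sqrt d/\varepsilon^2$ rewards when contexts are Gaussian with known covariance. Lee et al. (2023) allow sub-Gaussian contexts with known moments, at a cost exponential in $1/\varepsilon$. A recent preprint (arXiv:2612.11476) treats linear bandits with a known action set. Luedtke and van der Laan (2016) and Shen, Cai and Song (2024) give sufficient conditions for $\sqrt T$ inference. We know of no earlier computational lower bound for this problem.

*Nonsmooth functionals.* Unbiased estimation of a smooth approximation goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), where the gain over plug-in is logarithmic. We also use the imaginary-noise correction of Stefanski (1989), the Poisson product estimator (see Beskos et al., 2006), minimum-distance projection (see Donoho and Liu, 1988), and the sparse mixture of Ingster, Tsybakov and Verzelen (2010).

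*Hidden directions.* Hiding one non-Gaussian direction is a device of Diakonikolas, Kane and Stewart (2017). Bruna, Regev, Song and Tang (2021) introduced continuous learning with errors (CLWE) and produced such distributions from it by rejection sampling. Our reduction makes the hidden direction the regression parameter itself, and generates correctly distributed rewards without knowing it.

## 2 Algorithm Framework and Regret Benchmark

### 2.1 Model and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, $Qf=\int f\,dQ$, and $L=\log(dT)$. The letters $G,G',G''$ denote independent standard Gaussians of the appropriate dimension. Constants, including those in $\lesssim$, depend only on $K,C_0,\lambda_0$ below, and $\widetilde O$ also hides a fixed power of $L$. Throughout, $T$ is large and $3\le s\le d\wedge(T/L^4)$.

In round $t$ the learner sees an independent context $X_t\sim P$, chooses $a_t\in\{0,1\}$, and receives
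$$y_t=X_t^\top\beta_{a_t}+\sigma_{a_t}\xi_t,$$
where the $\xi_t$ are independent $N(0,1)$ variables. Put $\theta=\beta_1-\beta_0$ and $V^*=\mathbb E\max_aX^\top\beta_a$. The regret is $R_T=TV^*-\mathbb E\sum_ty_t$. A *procedure* is an adaptive policy together with an estimator $\widehat V$. Both may use randomization and the $N$ extra independent draws from $P$.

The greedy policy for $u\in\mathbb R^d$ plays arm 1 with probability $\pi_u(x)=\mathbf 1(x^\top u>0)+\frac12\mathbf 1(x^\top u=0)$.

**Assumption 1.** We have $\|\beta_a\|_0\le s$, $\|\beta_a\|\le2$ and $\sigma_a\in[1,2]$. The law $P$ lies in the set $\mathcal G$ of laws $Q$ with $\int e^{(u^\top x)^2/K^2}dQ\le2$ for all unit vectors $u$.

**Assumption 2 (Margin condition).** For a given $\nu\in[0,1]$ and all $t>0$, $P(|X^\top\theta|\le t)\le C_0t^\nu$.

**Assumption 3 (Covariate diversity).** For all $u\in\mathbb R^d$, $\mathbb E[XX^\top\pi_u(X)]\succeq\lambda_0I$.

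Fix $K\ge3$, $C_0\ge5$ and $0<\lambda_0\le1/8$, and let $\mathcal I$ be the class of instances satisfying Assumptions 1–3. The learner knows the class but not $P$, $\beta_a$ or $\sigma_a$.

The class differs from that of Duan et al. in three ways. Contexts are sub-Gaussian in every direction but need not be bounded. The noise is Gaussian. Diversity holds for every halfspace, as in Bastani, Bayati and Khosravi (2021).

### 2.2 Greedy Lasso with a Frozen Final Phase

**Algorithm 1.** Start from $\hat\theta=0$.

1. For $j=0,1,\dots$, while $2^{j+1}\le T/L$, play $\pi_{\hat\theta}$ for $2^j$ rounds. Fit each $\beta_a$ on this epoch by the Lasso with penalty $C\sqrt{L/2^j}$. Project each fit onto the ball of radius 2 and round its entries to $(dT)^{-2}\mathbb Z$. Let $\hat\theta$ be the difference of the fits.
2. Call the last fits $\tilde\beta_a$ and $\tilde\theta$. Play $\tilde\pi=\pi_{\tilde\theta}$ in the remaining $n\ge T(1-1/L)$ rounds, which we call *frozen*. Output their mean reward $\bar Y$.

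### 2.3 Regret Performance

**Theorem 1.** *Algorithm 1 runs in polynomial time and satisfies, uniformly over $\mathcal I$,*
$$R_T/T=\widetilde O\big((s/T)^{(1+\nu)/2}\big),\qquad \mathbb E|\bar Y-V^*|=\widetilde O(r_{\rm comp}).$$
*If $s>10^4$, every policy has $\sup_{\mathcal I}R_T/T\gtrsim(s/T)^{(1+\nu)/2}$.*

Bounds of this kind are known (Ren and Zhou, 2024; Duan et al., 2024). We include Theorem 1 so that learning and estimation are compared over the same class.

## 3 The Computational Barrier

Put $\gamma_k=\sqrt{8\pi k}$. A CLWE sample is a pair $(z,\phi)$ with $z\sim N(0,I_k)$. In the *null* case, $\phi$ is an independent uniform angle. In the *structured* case,
$$\phi=\gamma_k\,z^\top u+e\pmod{2\pi},\qquad e\sim N(0,\pi/2),$$
where the unit vector $u$ is drawn uniformly once and shared by all samples.

**Assumption 4 (Hardness of CLWE).** No randomized algorithm running in time $\mathrm{poly}(k)$ identifies the case, with both error probabilities at most $1/3$, for all large $k$.

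After rescaling, this is the problem $\mathrm{CLWE}_{\beta,\gamma}$ of Bruna et al. (2021) with $\beta=1/2$ and $\gamma=2\sqrt k$. They prove that an efficient solver yields efficient quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is usual for CLWE, we suppress finite-precision rounding.

**Theorem 2.** *Suppose Assumption 4 holds. Fix $\nu\in[0,1]$ and $\eta>0$. Let $s,d,N$ be efficiently computable, polynomially bounded functions of $T$. Then no procedure running in time $\mathrm{poly}(T)$ satisfies*
$$\sup_{\mathcal I}\mathbb P\big(|\widehat V-V^*|\ge T^{-\eta}r_{\rm comp}\big)\le\tfrac14\quad\text{for all large }T.$$

The hard instances have a fine ripple in the context density, running parallel to the decision boundary. For $\delta\in(0,1/4]$ put $p=\delta^\nu/2$. Under $P_0$, let $X=(U,Z)$, where $U=0$ with probability $p$ and is otherwise a random sign, and $Z\sim N(0,I_{d-1})$ is independent of $U$. For a vector $b$, a frequency $\omega$ and an amplitude $\alpha\in[0,1/4]$, define
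$$\frac{dP_b}{dP_0}=1+\alpha F_b,\qquad F_b=\mathbf 1(U=0)\big(\cos(\omega Z^\top b)-e^{-\omega^2\|b\|^2/2}\big).\tag{2}$$
Take $\beta_0=0$, $\beta_1=(1,b)$ and $\sigma_0=\sigma_1=1$.

For $\|b\|\asymp\delta\asymp\sqrt{s/T}$, the ripple lowers $V^*$ by about $\alpha\delta^{1+\nu}/(\omega\delta)^2$. The rewards locate $b$ only to within $\delta$, which is many wavelengths when $\omega\delta$ is large. We show that detecting the ripple is then as hard as CLWE in dimension about $(\omega\delta)^2$.

**Remark 1.** Take $\nu=0$ and $s=d\asymp T^{1-\eta}$ with $\eta$ small. Theorem 2 then rules out any polynomial-time method that learns $P$ from samples and reaches accuracy $\varepsilon$ with $d^{1-c}\mathrm{poly}(1/\varepsilon)$ rewards, for fixed $c>0$. So the sublinear guarantee for Gaussian contexts has no efficient extension to $\mathcal I$.

## 4 Simultaneous Optimal Estimation and Regret

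### 4.1 Estimating the Regret of the Learned Policy

Define $\ell_\vartheta(x)=(x^\top\vartheta)_+-\tilde\pi(x)\,x^\top\vartheta\ge0$. The per-round regret of $\tilde\pi$ is $\mathcal R=P\ell_\theta$, and $\bar Y$ has conditional mean $V^*-\mathcal R$. Our estimator is $\widehat V=\bar Y+\widehat{\mathcal R}$. We use the first of the following regimes that applies, where $c_0$ is a small constant:
$$\text{(a) } s^2\le d,\qquad\text{(b) } d\le c_0T,\qquad\text{(c) } N\ge dT.$$
In regime (a), set $\widehat{\mathcal R}=0$. For large constants $C_1,C_2$, put
$$B=C_1(sL^3/T)^{1/2},\qquad h=C_2(L\sqrt d/T)^{1/2}.$$
Outside regime (a) we have $T^{-1/2}\le h\le B\le1$, and the construction has three steps.

*A surrogate context law.* Let $\widehat P$ be the empirical law of the $N$ extra contexts, pooled in regime (b) with the $n$ frozen contexts. Let $\mathcal N$ be the set of $2s$-sparse vectors with entries in $(dT)^{-2}\mathbb Z\cap[-5,5]$. Define
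$$w_{\vartheta,t}(x)=(1+|x^\top\vartheta|/t)^{-2},\qquad \mathcal F=\{(\ell_\vartheta/B)\wedge1,\ w_{\vartheta,h},\ w_{\vartheta,B}:\vartheta\in\mathcal N\}.$$
Choose $Q\in\mathcal G$ to minimize $\max_{f\in\mathcal F}|(Qf)^{1/2}-(\widehat Pf)^{1/2}|$ up to $3(T+N)^{-1/2}$. To make the choice measurable, first round each $(\widehat Pf)^{1/2}$ to a grid of mesh $(T+N)^{-1/2}$. Only finitely many inputs are then possible.

*Smoothing.* Fix a smooth, real, even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Set
$$\psi(t)=\frac1{2\pi}\int\chi(\omega)e^{i\omega t}d\omega,\qquad g(t)=\int(t-v)_+\psi(v)\,dv,\qquad f_x(t)=h\,g(t/h)-\tilde\pi(x)\,t.$$
Then $f_x$ extends to an entire function, and $f_x(x^\top\theta)$ approximates $\ell_\theta(x)$.

*Unbiased evaluation.* In regime (b), let $(\mathbf X_a,\mathbf y_a)$ be the frozen data of arm $a$. Let $O_a$, chosen from $\mathbf X_a$ alone, have $d$ orthonormal columns orthogonal to those of $\mathbf X_a$. Put
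$$\beta_a^{\mathbb C}=(\mathbf X_a^\top\mathbf X_a)^{-1}\mathbf X_a^\top\mathbf y_a+i(\mathbf X_a^\top\mathbf X_a)^{-1/2}O_a^\top\mathbf y_a,\qquad \varphi_x=f_x\big(x^\top(\beta_1^{\mathbb C}-\beta_0^{\mathbb C})\big).$$

In regime (c), let $\widehat\Lambda_1=\widehat P[xx^\top\tilde\pi]$ and $\widehat\Lambda_0=\widehat P[xx^\top(1-\tilde\pi)]$. Number the frozen rounds $1,\dots,n$, and draw $J\sim\mathrm{Poisson}(\mu)$ with $\mu=n/2$. With $\mathsf e_j$ the $j$th elementary symmetric polynomial, put
$$W_t=(2a_t-1)\widehat\Lambda_{a_t}^{-1}X_t(y_t-X_t^\top\tilde\beta_{a_t}),\qquad
\varphi_x=\sum_{j=0}^Jf_x^{(j)}(x^\top\tilde\theta)\,\mathsf e_j\Big(\frac{x^\top W_1}\mu,\dots,\frac{x^\top W_J}\mu\Big).$$

In both regimes, $\widehat{\mathcal R}$ is $\mathrm{Re}\int\varphi_x\,dQ(x)$ clipped to $[0,4K]$. It is zero if any step is undefined.

The variance of this integral grows exponentially in $x^\top x'/(Th^2)$ for independent $x,x'\sim Q$. For $Q\in\mathcal G$, the inner product has order $\sqrt d$. Under $\widehat P$, the pairs $x=x'$ would give order $d$, which is why we use the surrogate.

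### 4.2 The Minimax Rate

**Theorem 3.** *In regimes (a)–(c), uniformly over $\mathcal I$,*
$$\mathbb E|\widehat{\mathcal R}-\mathcal R|=\widetilde O\bigg(\frac1{\sqrt T}\Big(\frac sT\Big)^{\frac\nu2}+\Big(\frac{s\wedge\sqrt d}T\Big)^{\frac{1+\nu}2}+\Big(\frac sT\Big)^{\frac{2+\nu}4}\Big(\frac s{T+N}\Big)^{\frac12}\bigg).\tag{3}$$
*Consequently $\mathbb E|\widehat V-V^*|=\widetilde O(r_{\rm stat})$.*

The actions are those of Algorithm 1, so Theorem 1 still bounds the regret. Neither the policy nor the estimator uses $\nu$.

**Theorem 4.** *For all $s,d,N$ as in Section 2.1 and every procedure,*
$$\sup_{\mathcal I}\mathbb P\big(|\widehat V-V^*|\ge c\,r_{\rm stat}/\log s\big)\ge\tfrac13.$$

The second term of $r_{\rm stat}$ comes from treatment effects too weak to detect. The third comes from ripples (2) too faint to detect with any amount of computation.

## 5 Inference on the Optimal Policy's Value

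Let $\widehat S^2$ be the sample variance of the frozen rewards, and let $S_V^2$ be the variance of one reward under the optimal policy.

**Corollary 1.** *Suppose $\nu>0$, one of (a)–(c) holds, and the bound in (3) is $o(T^{-1/2})$. Then, uniformly over $\mathcal I$,*
$$\sqrt T(\widehat V-V^*)/\widehat S\xrightarrow{d}N(0,1),\qquad \widehat S^2-S_V^2\xrightarrow{p}0.$$

Thus the correction leaves the asymptotic variance found by Duan et al. unchanged.

**Corollary 2.** *Let $\nu>0$, $N=0$, $s=\lceil T^{\kappa_1}\rceil$ and $d=\lceil T^{\kappa_2}\rceil$, with rational $0<\kappa_1<1$ and $\kappa_2\ge\kappa_1$. Uniformly valid asymptotic 95% intervals for $V^*$ of length $O_p(T^{-1/2})$ exist if*
$$\kappa_1\wedge\frac{\kappa_2}2<\frac\nu{1+\nu}\quad\text{and}\quad\kappa_1<\frac{2+\nu}{4+\nu},$$
*and do not exist if either inequality is strictly reversed. They can be computed in polynomial time if $\kappa_1<\nu/(1+\nu)$. Under Assumption 4, they cannot be if $\kappa_1>\nu/(1+\nu)$.*

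For $\nu=1$ and $s=d$, Theorems 1–4 give the following largest dimensions for $\sqrt T$ inference, up to factors $T^{o(1)}$.

| | No extra contexts | $N=dT$ extra contexts |
|---|---|---|
| Any procedure | $T^{3/5}$ | $T$ |
| Polynomial time | $T^{1/2}$ | $T^{1/2}$ |

## References

- Bastani, Bayati and Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Bickel, Ritov and Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*
- Bruna, Regev, Song and Tang (2021). Continuous LWE. *STOC*.
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Diakonikolas, Kane and Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
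- Donoho and Liu (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*
- Duan, Ma, Jiang and Xia (2024). Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv:2411.06329.
- Ingster, Tsybakov and Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Statist.*
- Kong, Valiant and Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
- Lee, Kong, Pacchiano, Muthukumar and Brunskill (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *PTRF*.
- Luedtke and van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*
- Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity (2026). arXiv:2612.11476.
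- Ren and Zhou (2024). Dynamic batch learning in high-dimensional sparse linear contextual bandits. *Management Science*.
- Rudelson and Zhou (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*.
- Shen, Cai and Song (2024). Doubly robust interval estimation for optimal policy evaluation in online learning. *JASA*.
- Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

# Supplementary Material

## A Additional Technical Lemmas

We use two standard facts about $m$ i.i.d. rows with a law in $\mathcal G$ and second moment matrix $\Lambda\succeq\lambda_0I$.

- **(F1)** With probability at least $1-2e^{-t}$, the empirical second moment is within $C\sqrt{(d+t)/m}$ of $\Lambda$, provided $d+t\le m$ (Vershynin, 2018).
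- **(F2)** In an $s$-sparse linear model with conditionally Gaussian noise of variance at most 4 and $m\ge CsL$, the Lasso with penalty $C\sqrt{L/m}$ has error $\lesssim\sqrt{sL/m}$ with probability at least $1-T^{-2}$ (Bickel et al., 2009; Rudelson and Zhou, 2013).

**Lemma 1.** *The function $g$ is entire. For real $t$ and $j\ge2$,*
$$|g(t)-t_+|+|g'(t)-\mathbf 1(t>0)|\lesssim(1+|t|)^{-2},\qquad|g^{(j)}(t)|\lesssim j^2(1+|t|)^{-2}.$$

**Lemma 2.** *Condition on step 1 of Algorithm 1 and on the extra contexts.*

- *In regime (b), condition also on the frozen contexts and actions, and put $\vartheta=\theta$ and $\Gamma=2\sum_a\sigma_a^2(\mathbf X_a^\top\mathbf X_a)^{-1}$.*
- *In regime (c), extend $(W_t)$ to an infinite i.i.d. sequence, and put $\vartheta=\tilde\theta+\mathbb EW_1$ and $\Gamma=\mathbb E[W_1W_1^\top]/\mu$.*

*Whenever $\varphi_x$ is defined, $\mathbb E\varphi_x=f_x(x^\top\vartheta)$ and*
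$$\mathbb E\,\varphi_x\overline{\varphi_{x'}}=\sum_{j\ge0}\frac{(x^\top\Gamma x')^j}{j!}f_x^{(j)}(x^\top\vartheta)f_{x'}^{(j)}(x'^\top\vartheta).\tag{4}$$

**Lemma 3.** *In the setting of Lemma 2, suppose $2K^2L\sqrt d\,\|\Gamma\|\le h^2$ and $q\ge Qw_{\vartheta,h}\vee e^{-L}$. Then*
$$\mathbb E\Big|\int\varphi_x\,dQ-Q\ell_\vartheta\Big|\lesssim\|\Gamma\|^{1/2}\Big\|\int x\,f_x'(x^\top\vartheta)\,dQ\Big\|+hq.$$

**Lemma 4.** *Suppose $\delta/2\le\|b\|\le2\delta$ and $\|b\|_0<s$. The instances of Section 3 with context law $P_0$ or $P_b$ belong to $\mathcal I$. Under $P_0$, $V^*=v(\|b\|)$, where*
$$v(\rho)=\tfrac12\mathbb E|U+\rho G|,\qquad p/\sqrt{2\pi}\le v'\le0.4.$$
*There is a numerical constant $C_*$ such that, if $\omega\delta\ge C_*$, then $V^*\le v(\|b\|)-\alpha p/(8\omega^2\delta)$ under $P_b$.*

The last lemma concerns two Bayesian experiments. Put
$$m=s-1,\qquad\tau=1/(4\sqrt T),\qquad\delta=\tau\sqrt m.$$
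Draw $b\sim N(0,\tau^2I_m)$, acting on the first $m$ coordinates of $Z$, and a *hint* $H=b+\tau G$. Given $(b,H)$, draw $T+N$ i.i.d. contexts. Their law is $P_0$ in Experiment 0. It is $P_b$ in Experiment 1, with a fixed $\omega$ and an amplitude $\alpha(b)\in[\alpha_0,1/4]$.

Let $\mathbf U\in\mathbb R^T$ and $\mathbf Z\in\mathbb R^{T\times m}$ collect $U$ and those $m$ coordinates over the first $T$ contexts. If $\tau\|\mathbf Z\|\le1$, generate the rewards of the two arms as
$$\mathbf y^{(1)}=\mathbf U+\mathbf ZH+(I-\tau^2\mathbf Z\mathbf Z^\top)^{1/2}G',\qquad\mathbf y^{(0)}=G''.\tag{5}$$
Otherwise set them to zero.

**Lemma 5.** *Let $m\ge10^4$.*

*(i) In each experiment, the event $\mathcal E=\{|\|b\|-\delta|\le50\tau,\ \tau\|\mathbf Z\|\le1\}$ has probability at least $0.999$. On $\mathcal E$, the instance belongs to $\mathcal I$, and (5) has the correct reward law given $b$ and the contexts.*

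*(ii) Put $\Delta=\alpha_0p/(8\omega^2\delta)$, and suppose $\omega\delta\ge C_*$ and $\Delta\ge80\tau$. Suppose a procedure has $\sup_{\mathcal I}\mathbb P(|\widehat V-V^*|\ge\Delta/4)\le\zeta$. Then a test using only $H$ and the contexts identifies the experiment with both errors at most $\zeta+0.001$. The test is efficient if the procedure is.*

## B Proofs of Main Results

### B.1 Proof of Theorem 1

*Step 1: upper bounds.* Apply (F2) to the rows $X_t\mathbf 1(a_t=a)$ of each epoch. Assumption 3 bounds their second moment from below. With probability $1-O(1/T)$, every epoch $j$ gives errors $\lesssim\sqrt{sL/2^j}$. For $2^j\lesssim sL$ this holds because of the projection.

The policy $\pi_{\hat\theta}$ incurs regret at $x$ only if $|x^\top\theta|\le|x^\top(\hat\theta-\theta)|$. The right side exceeds $C\sqrt L\|\hat\theta-\theta\|$ with probability at most $T^{-4}$. By Assumption 2 and Cauchy–Schwarz, the per-round regret is
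$$\lesssim(\sqrt L\|\hat\theta-\theta\|)^{1+\nu}+T^{-2}.$$
In particular, with probability $1-O(1/T)$,
$$\max_a\|\tilde\beta_a-\beta_a\|\le\tilde\delta:=C\sqrt{sL^2/T},\qquad\mathcal R\lesssim B^{1+\nu}.\tag{6}$$
Summing over the epochs and the frozen phase bounds $R_T$. The frozen rewards are conditionally i.i.d. with mean $V^*-\mathcal R$ and bounded variance, which bounds the error of $\bar Y$.

*Step 2: lower bound.* Run any policy in Experiment 0 with the rewards (5). Given $H$, the contexts and the actions, $b$ has mean $H/2$. Also $H/2$ has the law of $b/\sqrt2$. Hence
$$\mathbb E\big[\mathbf 1(U_t=0)\{(Z_t^\top b)_+-a_tZ_t^\top b\}\big]\ge p\,(1-2^{-1/2})\,\frac{\mathbb E\|b\|}{\sqrt{2\pi}}\ge0.11\,p\delta.$$
The event $\mathcal E$ is independent of $U_t$. By Cauchy–Schwarz, its complement contributes at most $p\delta\sqrt{0.001}$. Lemma 5(i) therefore gives $\sup_{\mathcal I}R_T\ge0.07\,Tp\delta$. ∎

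### B.2 Proof of Theorem 2

Suppose such a procedure exists. Given the CLWE dimension $k$, take $T=k^{\lceil2/\eta\rceil}$, so that $k\le T^{\eta/2}$. Let $m,\tau,\delta$ be as in Lemma 5.

Step 1 of Section B.4 forces $T^{-\eta}r_{\rm comp}\gtrsim T^{-1/2}$. Thus
$$\delta^{1+\nu}\asymp r_{\rm comp}\gtrsim T^{\eta-1/2},\qquad m\gtrsim T^{2\eta},$$
and $m>k$ for large $k$. Set $\omega=2\gamma_k/\delta$.

*Step 1: placing the secret behind the hint.* Draw independently $H\sim N(0,2\tau^2I_m)$, a Haar orthogonal $m\times m$ matrix $O$, and $\varrho>0$ with $\varrho^2\sim(\tau^2/2)\chi^2_m$. We have $\omega\varrho\ge\gamma_k$ except with probability $\mathbb P(\chi_m^2<m/2)\le e^{-m/16}$. On that exceptional event, answer arbitrarily. Otherwise put $t=(\omega^2\varrho^2-\gamma_k^2)^{1/2}$.

Transform each sample $(z,\phi)$, using a fresh $z'\sim N(0,I_{m-k})$, into
$$Z=O(z,z'),\qquad\phi'=\phi+tz_1'+\omega Z^\top H/2.$$
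In the structured case, define
$$b=H/2+\omega^{-1}O(\gamma_ku,\,t,\,0,\dots,0).$$
Then $\phi'=\omega Z^\top b+e\pmod{2\pi}$.

The vector $b-H/2$ has length $\varrho$ and a uniform direction, and is independent of $H$. Up to the exceptional event, it is therefore $N(0,\tau^2I_m/2)$. This is exactly the joint law of $(b,H)$ in Lemma 5. In the null case, define $b=H/2+\tau G/\sqrt2$ for the analysis only.

*Step 2: creating the ripple.* Accept $Z$ with probability $\frac12(1+\frac14\cos\phi')$. In the null case, accepted vectors are standard Gaussian. In the structured case, $\mathbb E\cos e=e^{-\pi/4}$ and $\mathbb E\sin e=0$. So their density relative to the Gaussian is proportional to $1+\frac14e^{-\pi/4}\cos(\omega Z^\top b)$. After normalization, this is the ripple in (2) with
$$\alpha(b)=\frac{e^{-\pi/4}}{4+e^{-\pi/4}e^{-\omega^2\|b\|^2/2}}\in[0.1,\,0.25].$$

To generate a context, first draw $U$. Use an accepted vector if $U=0$, and a fresh Gaussian vector otherwise. Fill the remaining coordinates with independent Gaussians. The acceptance probability is at least $3/8$, so $4(T+N)$ samples suffice with probability $1-o(1)$.

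Given $(u,O,\varrho,H)$, the contexts are i.i.d. with a law that depends only on $b$. Up to total variation $o(1)$, we have produced Experiment 0 in the null case and Experiment 1 in the structured case.

*Step 3: testing.* With $\alpha_0=0.1$,
$$\Delta\asymp\delta^{1+\nu}/k\gtrsim T^{-\eta/2}r_{\rm comp}\gtrsim T^{\eta/2-1/2}.$$
For large $k$ we therefore have $\Delta\ge80\tau$, $\Delta/4\ge T^{-\eta}r_{\rm comp}$ and $\omega\delta\ge C_*$. Lemma 5(ii) gives a $\mathrm{poly}(k)$-time test with both errors at most $0.251+o(1)$. This contradicts Assumption 4. ∎

### B.3 Proof of Theorem 3

Both $\mathcal R$ and $\widehat{\mathcal R}$ lie in $[0,4K]$, so we may discard events of probability $O(1/T)$. Condition on step 1 of Algorithm 1 and assume (6). This settles regime (a).

For the other regimes, choose $C_1$ so that
$$Q'\big(|x^\top(\vartheta-\tilde\theta)|>B\big)\le T^{-4}\quad\text{for all }Q'\in\mathcal G\text{ and }\|\vartheta-\tilde\theta\|\le3\tilde\delta.\tag{7}$$

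*Step 1: accuracy of the surrogate.* Put $\epsilon=\sqrt{sL/(T+N)}\le B$. The functions in $\mathcal F$ take values in $[0,1]$, and $\log|\mathcal F|\lesssim sL$. Bernstein's inequality and a union bound give
$$|(\widehat Pf)^{1/2}-(Pf)^{1/2}|\lesssim\epsilon\quad\text{for all }f\in\mathcal F$$
with probability at least $1-1/T$. Since $P\in\mathcal G$ competes in the definition of $Q$, the same bound holds with $Q$ in place of $\widehat P$.

Some point of $\mathcal N$ is within $T^{-2}$ of $\theta$. Replacing it by $\theta$ changes each integral by $O(T^{-2}/h)$. Hence, for $f=(\ell_\theta/B)\wedge1$, $w_{\theta,h}$ and $w_{\theta,B}$,
$$|Qf-Pf|\lesssim\epsilon\sqrt{Pf}+\epsilon^2+T^{-3/2}.$$

Assumption 2 gives
$$Pw_{\theta,t}=\int_0^\infty2(1+r)^{-3}P(|X^\top\theta|\le rt)\,dr\lesssim t^\nu.$$
Also $P\ell_\theta/B\lesssim B^\nu$ by (6). Since $\ell_\theta(x)\le|x^\top(\theta-\tilde\theta)|$, (7) shows that truncating $\ell_\theta$ at $B$ costs $O(T^{-2})$ under either law. Therefore
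$$|Q\ell_\theta-\mathcal R|\lesssim B^{1+\nu/2}\epsilon+T^{-1},\qquad Qw_{\theta,h}\lesssim h^\nu+\epsilon^2,\qquad Qw_{\theta,B}\lesssim B^\nu.\tag{8}$$

*Step 2: bounds on $\Gamma$ and $\vartheta$.* Let $\Lambda_a=\mathbb E[X_tX_t^\top\mathbf 1(a_t=a)]$ in the frozen phase. Then $\Lambda_a\succeq\lambda_0I$, and Cauchy–Schwarz gives $\mathbb P(a_t=a)\gtrsim1$.

In regime (b), take $c_0$ small. By Hoeffding's inequality and (F1), with probability $1-O(e^{-cT})$ each arm has at least $2d$ observations and $\mathbf X_a^\top\mathbf X_a\succeq n\lambda_0I/2$. Thus $\|\Gamma\|\lesssim1/T$.

In regime (c), we have $d>c_0T$ and $N\ge dT$. So (F1) gives $\|\widehat\Lambda_a-\Lambda_a\|\lesssim T^{-1/2}$ with probability $1-O(e^{-cT})$. Bounded fourth moments then give $\|\Gamma\|\lesssim1/T$. Moreover,
$$\vartheta-\theta=\sum_a(2a-1)(\widehat\Lambda_a^{-1}\Lambda_a-I)(\beta_a-\tilde\beta_a),\qquad\|\vartheta-\theta\|\lesssim\tilde\delta/\sqrt T.$$
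It follows that $|Q\ell_\vartheta-Q\ell_\theta|\lesssim B/\sqrt T$ and $Q(|x^\top(\vartheta-\theta)|>h)\le T^{-4}$. The latter gives $Qw_{\vartheta,t}\le4Qw_{\theta,t}+T^{-4}$ for $t\ge h$. So the last two bounds in (8) also hold at $\vartheta$. Extending $(W_t)$ matters only if $J>n$, which has probability at most $e^{-cT}$.

*Step 3: combining the bounds.* For $C_2$ large, Lemma 3 applies with $q\asymp h^\nu+\epsilon^2$. If $\tilde\pi(x)\ne\mathbf 1(x^\top\vartheta>0)$, then $|x^\top\vartheta|\le|x^\top(\vartheta-\tilde\theta)|$. Together with Lemma 1, this gives
$$|f_x'(x^\top\vartheta)|\lesssim w_{\vartheta,B}(x)+\mathbf 1\big(|x^\top(\vartheta-\tilde\theta)|>B\big).$$
By (7) and (8), the right side has $Q$-mean $\lesssim B^\nu$. Truncating $u^\top x$ at $C\sqrt L$ for each unit vector $u$ gives $\|\int xf_x'(x^\top\vartheta)\,dQ\|\lesssim\sqrt LB^\nu$. Altogether,
$$\mathbb E|\widehat{\mathcal R}-\mathcal R|\lesssim\sqrt{L/T}\,B^\nu+h^{1+\nu}+h\epsilon^2+B^{1+\nu/2}\epsilon.$$
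Since $h\epsilon^2\le B^{1+\nu/2}\epsilon$, this is (3). Adding the $O(T^{-1/2})$ fluctuation of $\bar Y$ completes the proof. ∎

### B.4 Proof of Theorem 4

We prove each term separately. In Steps 1 and 2 we reveal the rewards of both arms, which can only help the procedure. If two mixtures are within total variation $1/4$, any estimator errs by half their separation in value with probability at least $3/8$ under one of them.

*Step 1: the first term.* Let $U$ be a random sign, $Z$ standard Gaussian, $\beta_0=0$ and $\sigma_0=\sigma_1=1$. Compare $\beta_1=(1,0)$ with $\beta_1=(1+1/(2\sqrt T),0)$. Both instances are in $\mathcal I$, and their values differ by $1/(4\sqrt T)$. The Kullback–Leibler divergence is $1/8$, so the total variation is at most $1/4$.

*Step 2: the second term.* Let $k=(s-2)\wedge\lfloor\sqrt{d-2}\rfloor$ and $\delta^2=k/(16T)$. Use the context law $P_0$, with $\beta_0=0$ and $\sigma_0=1$.

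- Under the null, $\beta_1=(1,\delta,0)$ and $\sigma_1^2=1+\delta^2$.
- Under the alternative, $\beta_1=(1,\delta,b)$ and $\sigma_1=1$. Here $b\in\mathbb R^{d-2}$ equals $\delta/\sqrt k$ on a uniformly random set of $k$ coordinates and is zero elsewhere.

By Lemma 4, all these instances are in $\mathcal I$, and the values differ by $v(\sqrt2\delta)-v(\delta)\gtrsim\delta^{1+\nu}$.

The residual $y^{(1)}-U-\delta Z_1$ is $N(0,1+\delta^2)$ under both hypotheses. Only its correlation with the other coordinates differs. By Mehler's formula, the one-round likelihood ratios for $b$ and $b'$ have null inner product $(1-b^\top b'/(1+\delta^2))^{-1}$.

We have $b^\top b'=A/(16T)$, where the overlap $A$ of the supports is hypergeometric with mean at most 1. Its moment generating function is bounded by the binomial one, so
$$1+\chi^2\le\mathbb Ee^{A/8}\le\exp(e^{1/8}-1)<1.15.$$
The total variation is thus below $1/4$.

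*Step 3: the third term.* Use the experiments of Lemma 5, with $M=T+N$ and
$$\alpha=\alpha_0=\tfrac14\delta^{1-\nu/2}\sqrt{T/M},\qquad\omega^2=8\log m/\delta^2.$$
Then $M\alpha^2p=m/512$ and
$$\Delta=\frac{\delta^{2+\nu/2}\sqrt{T/M}}{512\log m}.$$
This has the order of the third term divided by $\log s$. If $m$ is below a large constant or $\Delta<80\tau$, Step 1 suffices.

Otherwise, let $b,b'$ be independent draws from the posterior $N(H/2,\tau^2I_m/2)$. The product formula for cosines gives
$$P_0(F_bF_{b'})\le\frac p2\Big(e^{-\omega^2\|b-b'\|^2/2}+e^{-\omega^2\|b+b'\|^2/2}\Big).$$
Given $H$, both $b\pm b'$ are Gaussian with covariance $\tau^2I_m$. By Anderson's inequality, each has squared norm below $\delta^2/2$ with probability at most $e^{-m/16}$. Outside these two events, $P_0(F_bF_{b'})\le p/m^2$.

For every $H$, the divergence between the two conditional laws of the contexts therefore satisfies
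$$1+\chi^2=\mathbb E\big(1+\alpha^2P_0(F_bF_{b'})\big)^M\le e^{1/(512m)}+2e^{-m/16}e^{m/512}<1.01.$$
No test has both errors below $0.45$. Lemma 5(ii) then gives $\sup_{\mathcal I}\mathbb P(|\widehat V-V^*|\ge\Delta/4)\ge1/3$. ∎

### B.5 Proofs of Corollaries 1 and 2

Write $\widehat V-V^*=\{\bar Y-(V^*-\mathcal R)\}+(\widehat{\mathcal R}-\mathcal R)$. The second term is $o_p(T^{-1/2})$ by Theorem 3. The frozen rewards are conditionally i.i.d., with variance at least 1 and bounded fourth moment, and $n/T\to1$. The Berry–Esseen and Chebyshev inequalities give the studentized limit.

On (6), $\tilde\pi$ differs from the optimal policy with probability $\lesssim B^\nu\to0$. So its reward variance is $S_V^2+o(1)$. This proves Corollary 1.

In Corollary 2, the first inequality implies $\kappa_1<\kappa_2/2$ or $\kappa_2<1$, so regime (a) or (b) holds. The two inequalities make the bound in (3) $o(T^{-1/2})$, and Corollary 1 applies. If $\kappa_1<\nu/(1+\nu)$, then (6) gives $\mathcal R=o_p(T^{-1/2})$, and the same argument applies to $\bar Y$.

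Conversely, the midpoint of a valid interval of length $O_p(T^{-1/2})$ has error $O(T^{-1/2})$ with probability at least $0.9$. In the stated ranges this contradicts Theorem 4 or, for efficient procedures, Theorem 2. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

The function $\psi$ is entire. On the real line it is even and Schwartz, with integral 1. We have $g''=\psi$ and
$$g(t)-t_+=\int_{|t|}^\infty(v-|t|)\psi(v)\,dv,\qquad g'(t)=\int_{-\infty}^t\psi(v)\,dv.$$
These give the first bound. For $j\ge2$,
$$g^{(j)}(t)=\frac1{2\pi}\int_{-1}^1(i\omega)^{j-2}\chi(\omega)e^{i\omega t}d\omega.$$
This is $O(1)$, and two integrations by parts show that it is $O(j^2/t^2)$. ∎

### C.2 Proof of Lemma 2

In regime (b), the real and imaginary parts of $\beta_a^{\mathbb C}-\beta_a$ are independent centered Gaussians with the same covariance. So $\zeta=\beta_1^{\mathbb C}-\beta_0^{\mathbb C}-\theta$ is a circular complex Gaussian with $\mathbb E\zeta\bar\zeta^\top=\Gamma$. Wick's formula gives
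$$\mathbb E\,(x^\top\zeta)^j(x'^\top\bar\zeta)^l=\mathbf 1(j=l)\,j!\,(x^\top\Gamma x')^j.$$
Expand $f_x$ around $x^\top\theta$. The series converges in $L^2$ by Lemma 1, and both claims follow.

In regime (c), put $A_t=x^\top W_t/\mu$, $A'_t=x'^\top W_t/\mu$ and $b=\mathbb EW_1$. Since $J$ is Poisson,
$$\mathbb E\prod_{t\le J}(1+zA_t)(1+z'A_t')=\exp\big(z\,x^\top b+z'x'^\top b+zz'x^\top\Gamma x'\big).$$
Comparing coefficients gives $\mathbb E\,\mathsf e_j(A)=(x^\top b)^j/j!$ and
$$\mathbb E\,\mathsf e_j(A)\mathsf e_l(A')=\sum_{r\le j\wedge l}\frac{(x^\top\Gamma x')^r}{r!}\,\frac{(x^\top b)^{j-r}}{(j-r)!}\,\frac{(x'^\top b)^{l-r}}{(l-r)!}.$$
Multiply by the derivatives at $x^\top\tilde\theta$ and $x'^\top\tilde\theta$, and sum the Taylor series. This gives both claims. The sums converge absolutely, because the derivatives grow at most geometrically and the generating function stays finite with $|A_t|,|A_t'|$ in place of $A_t,A_t'$. ∎

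### C.3 Proof of Lemma 3

Let $X,X'$ be independent with law $Q$. The definition of $\mathcal G$ gives $\mathbb Ee^{u^\top X}\le2e^{K^2\|u\|^2/4}$. Averaging over $u=\sqrt{2c}\,G$ gives
$$\mathbb Ee^{c\|X\|^2}\le2(1-cK^2)^{-d/2}\qquad(0<c<K^{-2}).\tag{9}$$
Apply the first bound to $X$ and then (9) to $X'$. For any matrix with $\|A\|\le1$,
$$\mathbb E\exp\Big(\frac{|X^\top AX'|}{K^2\sqrt d}\Big)\le8\Big(1-\frac1{4d}\Big)^{-d/2}\le10.\tag{10}$$

Write $w=w_{\vartheta,h}$. By Lemma 1,
$$|f_x(x^\top\vartheta)-\ell_\vartheta(x)|\lesssim hw(x),\qquad|f_x^{(j)}(x^\top\vartheta)|\lesssim j^2h^{1-j}w(x)\quad(j\ge2).$$
The bias is therefore $O(hq)$. By (4), $(\mathbb E|\varphi_x|^2)^{1/2}$ is at most a polynomial in $\|x\|$ times $e^{\|\Gamma\|\|x\|^2/h^2}$. This is $Q$-integrable by (9), which justifies Fubini's theorem.

The variance is the $Q\otimes Q$-integral of the terms $j\ge1$ in (4). The term $j=1$ is at most $\|\Gamma\|\,\|\int xf_x'(x^\top\vartheta)\,dQ\|^2$. Since $j^4\lesssim2^j$, the remaining terms sum to at most a constant times
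$$h^2\,\mathbb E\Big[w(X)w(X')e^{2|X^\top\Gamma X'|/h^2}\Big]\le h^2q^{2-2/L}\Big(\mathbb Ee^{2L|X^\top\Gamma X'|/h^2}\Big)^{1/L}\lesssim h^2q^2.$$
The first inequality is Hölder's, using $w\le1$. The second uses (10) and $q^{-2/L}\le e^2$. ∎

### C.4 Proof of Lemma 4

The density ratio (2) lies in $[1/2,3/2]$ and is even in $x$. Under $P_0$, unit projections of $X$ have moment generating function at most $e^{t^2/2}$. Thus $\mathbb Ee^{(u^\top X)^2/9}\le\frac32(7/9)^{-1/2}<2$ under either law, which gives Assumption 1. By symmetry, $\mathbb E[XX^\top\pi_u(X)]=\frac12\mathbb EXX^\top\succeq I/8$, which gives Assumption 3.

Put $\rho=\|b\|$. The density of $1+\rho G$ is at most $1/2$ on $[-1/2,1/2]$. Hence
$$P_0(|U+Z^\top b|\le t)\le p\min(1,2t/\delta)+\min(1,2t)\le3t^\nu.$$
Multiplying by $3/2$ gives Assumption 2 under $P_b$.

By symmetry, $V^*=\frac12\mathbb E|U+Z^\top b|$. The event $U=0$ contributes $p\rho/\sqrt{2\pi}$ to $v(\rho)$, and the rest is nondecreasing in $\rho$ by Jensen's inequality. Also $v'\le\frac12\mathbb E|G|<0.4$.

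Finally, two integrations by parts and the Riemann–Lebesgue lemma give
$$\mathbb E\big[|G|\cos(\lambda G)\big]=-\big(\sqrt{2/\pi}+o(1)\big)\lambda^{-2}\qquad(\lambda\to\infty).$$
Take $\lambda=\omega\rho\ge C_*/2$ with $C_*$ large. Under $P_b$,
$$V^*-v(\rho)=\frac{\alpha p\rho}2\,\mathbb E\Big[|G|\big(\cos(\lambda G)-e^{-\lambda^2/2}\big)\Big]\le-\frac{\alpha p}{4\omega^2\rho}\le-\frac{\alpha p}{8\omega^2\delta}.\qquad∎$$

### C.5 Proof of Lemma 5

(i) We have $\mathbb E(\|b\|-\delta)^2\le\mathrm{Var}(\|b\|^2)/\delta^2=2\tau^2$. So the first condition in $\mathcal E$ fails with probability at most $0.0008$.

Under $P_0$, Gaussian concentration and $m\le T$ give $\mathbb P(\|\mathbf Z\|>4\sqrt T)\le e^{-2T}$. Under $P_b$, this probability is at most $(3/2)^Te^{-2T}\le e^{-T}$. Since $50\tau\le\delta/2$, Lemma 4 applies on $\mathcal E$.

Given $b$ and the contexts, $H\sim N(b,\tau^2I)$. Thus $\mathbf y^{(1)}$ in (5) is $N(\mathbf U+\mathbf Zb,I)$, as required.

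(ii) Run the procedure on the rewards (5). Declare Experiment 1 if $\widehat V<v(\delta)-\Delta/2$. On $\mathcal E$ we have $|v(\|b\|)-v(\delta)|\le20\tau\le\Delta/4$. By Lemma 4,
$$V^*\ge v(\delta)-\Delta/4\ \text{ in Experiment 0},\qquad V^*\le v(\delta)-3\Delta/4\ \text{ in Experiment 1}.$$
A wrong decision on $\mathcal E$ therefore forces $|\widehat V-V^*|\ge\Delta/4$. By (i), each error probability is at most $\zeta+0.001$. Both (5) and the threshold are computable in polynomial time. ∎
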